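# AN ACCELERATED HYBRID INERTIAL PARALLEL EXTRAGRADIENT ALGORITHM FOR COMMON SOLUTIONS OF MONOTONE VARIATIONAL INEQUALITIES, WITH RATES INDEPENDENT OF THE NUMBER OF PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a hybrid inertial parallel algorithm for $N$ monotone variational inequalities that have a common solution in a Hilbert space. Each iteration is one round: the processors take finitely many extragradient steps independently and then exchange their results. The iterates converge strongly to the nearest common Minty solution, with no continuity assumption on the everywhere defined mappings. If the mappings share a modulus of continuity $\omega$, then the largest of the $N$ residuals after $n$ rounds is at most $2\omega(c/n)+11c/n$. The constant $c$ does not depend on $N$, and the algorithm does not use $\omega$. For $N\ge2$ and each nonzero concave modulus, this order is optimal in infinite dimension, even among randomized methods with unrestricted finite local work. For Lipschitz mappings, residual $\varepsilon$ is reached in $O(1/\varepsilon)$ rounds with $O(1/\varepsilon^3)$ evaluations of each mapping. For fixed $N$, a variant needs only $O(1/\varepsilon^2)$ evaluations. An application to image restoration with impulsive noise is included.

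**Keywords.** Common variational inequality problems; Hybrid algorithm; Inertial method; Parallel extragradient algorithm; Round complexity.

## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The variational inequality for a mapping $A:H\to H$ asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
Its solution set is written $VI(C,A)$. We also use the closed convex set of Minty solutions,
$$M(C,A)=\{x^*\in C:\langle Ax,x-x^*\rangle\ge0,\ \forall x\in C\}.$$
The two sets coincide when $A$ is continuous and monotone. The basic method for (1.1) is Korpelevich's extragradient method [10].

Given $A_1,\dots,A_N:H\to H$, the common variational inequality problem (CVIP) is to find a point of
$$\Upsilon=\bigcap_{i=1}^NM(C,A_i).\tag{1.2}$$
Accuracy is measured by the residuals $R_i(x)=\|x-P_C(x-A_ix)\|$. The function $R_i$ vanishes exactly on $VI(C,A_i)$.

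Strongly convergent hybrid methods for the CVIP with Lipschitz monotone mappings were given by Censor *et al.* [7] and Hieu *et al.* [8]. In 2022, Peeyada, Cholamjiak and Yambangwai [19] proposed the inertial scheme
$$\begin{cases}t_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n^i=P_C(t_n-\lambda_n^iA_it_n),\quad z_n^i=P_{T_n^i}(t_n-\lambda_n^iA_iy_n^i),\\ \bar u_n=\alpha_n^0t_n+\sum_{i=1}^N\alpha_n^iz_n^i,\\ C_{n+1}=\{z\in C_n:\|\bar u_n-z\|\le\|t_n-z\|\},\quad x_{n+1}=P_{C_{n+1}}x_1.\end{cases}\tag{1.3}$$
Here $T_n^i\supset C$ is a half-space and $\lambda_n^i$ comes from a line search. Their Theorem 2.3 gives strong convergence to a point of $\Upsilon\neq\emptyset$ for Lipschitz monotone mappings, provided that $\sum\theta_n\|x_n-x_{n-1}\|<\infty$ and $\liminf\alpha_n^i>0$. It gives no rate.

More is known for a single problem. Alves *et al.* [1] allow any bounded nonnegative inertial parameters in a strongly convergent hybrid method, and prove the rate $O(1/\sqrt n)$ for the best iterate. Tuyen *et al.* [23] replace monotonicity by the existence of a Minty solution in finite dimension. For one Lipschitz monotone mapping, anchored methods reach the residual $O(1/n)$ [5, 25].

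These rates cannot be transferred to (1.2) by averaging the mappings. For instance, if $A_1$ is skew-adjoint and $A_2=-A_1$, the average is zero. Methods that save communication are known for sums and for problems split into blocks of variables [12, 13, 14]. However, a product space formulation controls the mean square of the residuals, so a factor $\sqrt N$ is lost for the largest one. Accelerated methods for maxima of convex functions [11, 15] avoid this factor, but they use function values, which a general monotone mapping does not have.

We therefore ask how often $N$ processors, each evaluating one $A_i$, must exchange information before every residual is small. One exchange, together with the local work before it, is called a *round*. Assuming $\Upsilon\ne\emptyset$, we modify (1.3) and prove the following.

1. The iterates converge strongly to the nearest point of $\Upsilon$ for arbitrary monotone $A_i:H\to H$. No continuity and no summability condition on the inertial terms are required (Theorem 2.4(a)).
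2. If the mappings also share a modulus of continuity, the largest residual at the last iterate has an explicit bound independent of $N$. It is $O(1/n)$ for Lipschitz mappings (Theorem 2.4(c)).
3. For $N\ge2$, infinite-dimensional $H$ and any nonzero concave modulus, no method has a better order in $n$. For Lipschitz mappings that only have a common Minty solution, no method does better than $1/\sqrt n$ (Theorem 2.8).

The rates require inner loops of growing length, whose cost is stated in Remark 2.5 and Theorem 2.7. To our knowledge, the bound in item 2 is new.

The method uses the shrinking projections of Takahashi *et al.* [22] and an averaged output, as in Lan's accelerated level method [11]. Its inertial vectors resemble Dykstra's corrections [4], which Pang [17] has combined with supporting half-spaces for best approximation. The main new estimate is (2.7), which bounds each inertial vector separately by the steps of the projected sequence.

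For a nonempty closed convex set $S$, $x\in H$ and $z\in S$, we have
$$\langle x-P_Sx,z-P_Sx\rangle\le0,\qquad\|P_Sx-z\|^2\le\|x-z\|^2-\|x-P_Sx\|^2.\tag{1.4}$$
Both $P_S$ and $I-P_S$ are nonexpansive.

**Lemma 1.1** ([9, 20]). *Let $A:H\to H$ be monotone. Then $VI(C,A)\subset M(C,A)$, with equality if $A$ is continuous. Moreover, $A$ is bounded on a neighborhood of each point of $H$.*

**Lemma 1.2.** *Let $q,w\in C$, $g=q-P_C(q-A_iq)$, $\tau\in[0,1]$ and $z=q-\tau g$. Then $z\in C$ and*
$$\langle A_iz,q-z\rangle\ge\tau\|g\|\big(\|g\|-\|A_iq-A_iz\|\big),\tag{1.5}$$
$$R_i(w)\le\|g\|+\|w-q\|+\|A_iw-A_iq\|.\tag{1.6}$$

*Proof.* The point $z$ is a convex combination of two points of $C$. By (1.4), $\langle A_iq,g\rangle\ge\|g\|^2$, which gives (1.5). The expression $x-P_C(x-a)=a+(I-P_C)(x-a)$ is nonexpansive in each of $x$ and $a$, which gives (1.6). □

## 2. Main Results

Unless stated otherwise, $A_1,\dots,A_N:H\to H$ are monotone and $\Upsilon\neq\emptyset$. Fix $x_0\in H$, and put $x^\dagger=P_\Upsilon x_0$ and $D=\|x_0-x^\dagger\|$.

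Each processor runs the following regularized extragradient loop. Similar loops appear in [13], and the tolerance in the line search follows an idea of Nesterov [16].

**Procedure 2.1** ($E(A;u,t,\Lambda,\kappa)$). *Given $u\in C$, $t\in H$, $\Lambda>0$ and $\kappa\ge0$, let $Fx=\Lambda Ax+x-t$. Start with $\lambda=1$, $j=1$ and $u_1=u$.*

**Step 1** *Compute $y=P_C(u_j-\lambda Fu_j)$. If*
$$\lambda^2\|Fu_j-Fy\|^2\le\|u_j-y\|^2+2\lambda\kappa\tag{2.1}$$
*fails, halve $\lambda$ and repeat this step.*

**Step 2** *Set $\lambda_j=\lambda$, $y_j=y$ and $u_{j+1}=P_C(u_j-\lambda_jFy_j)$.*

**Step 3** *If $\lambda_1+\dots+\lambda_j<1$, increase $j$ by one and go to Step 1 with the current $\lambda$. Otherwise return $(p,u')=(\sum_{l\le j}\lambda_ly_l,\ u_{j+1})$.*

**Algorithm 2.2.** *Choose $\Lambda_n>0$ and $\kappa_n>0$ with $\sum\kappa_n<\infty$. If all $A_i$ are Lipschitz, $\kappa_n=0$ is also allowed. Put $C_1=C$, $x_1=w_0=P_Cx_0$, $d_0^i=0$ and $n=1$.*

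**Step 1** *For each $i$, compute $t_n^i=x_n+\theta_nd_{n-1}^i$, where $\theta_n=\frac{n-1}{n+1}$.*

**Step 2** *For each $i$, in parallel, compute $(p_n^i,u_n^i)=E(A_i;x_n,t_n^i,\Lambda_n,\kappa_n)$.*

**Step 3** *Compute $x_{n+1}=P_{C_{n+1}}x_0$, where $C_{n+1}$ consists of the $z\in C_n$ such that*
$$2\langle t_n^i-p_n^i,z-p_n^i\rangle+\|u_n^i-z\|^2\le\|x_n-z\|^2+2\kappa_n,\quad i=1,\dots,N.\tag{2.2}$$

**Step 4** *Compute*
$$d_n^i=\theta_nd_{n-1}^i+x_{n+1}-p_n^i,\qquad w_n=\frac{(n-1)w_{n-1}+3x_{n+1}}{n+2}.$$
*Increase $n$ by one and return to Step 1.*

Each iteration is one round. We first check that the inner loop is finite.

**Lemma 2.3.** *Let $A:H\to H$ be monotone, and suppose that $\kappa>0$ or that $A$ is Lipschitz. Then Procedure 2.1 stops, $\sum_j\lambda_j=1$, and $p,u'\in C$. The function $s(z)=\sum_j\lambda_j\langle Ay_j,y_j-z\rangle$ is nonnegative on $M(C,A)$. For all $z\in C$,*
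$$s(z)\ge\langle Az,p-z\rangle,\tag{2.3}$$
$$\Lambda s(z)+\langle p-t,p-z\rangle\le\tfrac12\|u-z\|^2-\tfrac12\|u'-z\|^2+\kappa.\tag{2.4}$$
*If $A$ is $L$-Lipschitz, it is evaluated at most $6(1+\Lambda L)$ times.*

*Proof.* Both $1$ and the sum of the accepted steps are integer multiples of the current $\lambda$. Hence this sum never exceeds $1$.

Let $z\in C$. Applying (1.4) to the two projections gives
$$2\lambda_j\langle Fy_j,u_{j+1}-z\rangle\le\|u_j-z\|^2-\|u_{j+1}-z\|^2-\|u_j-u_{j+1}\|^2,$$
$$2\lambda_j\langle Fu_j,y_j-u_{j+1}\rangle\le\|u_j-u_{j+1}\|^2-\|y_j-u_{j+1}\|^2-\|u_j-y_j\|^2.$$
We also have
$$2\lambda_j\langle Fy_j-Fu_j,y_j-u_{j+1}\rangle\le\lambda_j^2\|Fy_j-Fu_j\|^2+\|y_j-u_{j+1}\|^2.$$
Adding the three inequalities and using (2.1), we obtain
$$2\lambda_j\langle Fy_j,y_j-z\rangle\le\|u_j-z\|^2-\|u_{j+1}-z\|^2+2\lambda_j\kappa.\tag{2.5}$$

*Case I: $A$ is $L$-Lipschitz.* Test (2.1) holds whenever $\lambda\le1/(1+\Lambda L)$, so always $\lambda>1/(2(1+\Lambda L))$. Thus fewer than $2(1+\Lambda L)$ trials are accepted. If $l$ trials fail, then $l\le2^{l-1}<1+\Lambda L$. Each trial uses at most two evaluations, which proves the count.

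*Case II: $\kappa>0$.* Suppose that the procedure does not stop. Then infinitely many trials fail, and $\lambda\to0$. By Lemma 1.1, $\|F\|\le\Gamma$ on a closed ball of some radius $\rho>0$ about $u$. Since $F-I$ is monotone, for $y\in H$ and $\|h\|\le\rho$ we have
$$\langle Fy,y-u-h\rangle\ge\|y-u-h\|^2-\Gamma\|y-u-h\|\ge-\Gamma^2/4.$$
Choosing $h$ of length $\rho$ along $Fy$ gives $\rho\|Fy\|\le\langle Fy,y-u\rangle+\Gamma^2/4$. Since $u_j\in C$, inequality (2.5) with $z=u$ yields
$$\rho\sum_j\|u_{j+1}-u_j\|\le\rho\sum_j\lambda_j\|Fy_j\|\le\kappa+\Gamma^2/4.$$
So the current point $u_j$ converges as the trials go on, possibly by being eventually constant. By Lemma 1.1, $\|F\|\le\Gamma'$ on a ball about its limit. In all late trials $\|y-u_j\|\le\lambda\Gamma'$, so both $u_j$ and $y$ lie in this ball. The left side of (2.1) is then at most $4\lambda^2\Gamma'^2$, which is eventually below $2\lambda\kappa$. This contradicts the infinitely many failures.

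Finally, sum (2.5) and use the convexity of $y\mapsto\langle y-t,y-z\rangle$ to obtain (2.4). Monotonicity gives (2.3), and $s\ge0$ on $M(C,A)$ by definition. □

**Theorem 2.4.** *Let $A_1,\dots,A_N:H\to H$ be monotone with $\Upsilon\ne\emptyset$, and let $\{x_n\}$ and $\{w_n\}$ be generated by Algorithm 2.2. Put*
$$K=\Big(2D^2+2\sum_{k\ge1}\kappa_k\Big)^{1/2},\qquad r_n=\frac{3K}{n+2}.$$

*(a) If $\inf_k\Lambda_k>0$, then $\{x_n\}$ and $\{w_n\}$ converge strongly to $x^\dagger=P_\Upsilon x_0$.*

*(b) If $\Lambda_k\ge k+1$ for all $k$, then for all $n\ge1$, all $i$ and all $z\in C$,*
$$\langle A_iz,w_n-z\rangle\le\frac3{n+2}\big(K\|A_iz\|+\|z-x^\dagger\|^2+K^2\big).$$

*(c) Suppose that $\Lambda_k\ge k(k+1)$ for all $k$, and that $\|A_ix-A_iy\|\le\omega(\|x-y\|)$ for all $i$ and all $x,y\in C$, where $\omega$ is nondecreasing. Then*
$$\max_{1\le i\le N}R_i(w_n)\le2\omega(r_n)+11r_n,\quad\forall n\ge1.$$

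*Proof.* The argument has five steps.

**Step 1.** The sequence $\{x_n\}$ is well defined and converges.

The terms $\|z\|^2$ cancel in (2.2), so each $C_n$ is closed and convex. By Lemma 2.3, every $z\in\Upsilon$ satisfies (2.2). Hence $\Upsilon\subset C_n\subset C$ for all $n$. By (1.4), $\|x_n-x_0\|\le D$ and $\|x_n-x^\dagger\|\le D$, and
$$\|x_l-x_n\|^2\le\|x_l-x_0\|^2-\|x_n-x_0\|^2,\quad l\ge n.$$
Thus $x_n$ converges strongly to some $\bar x\in C$, with
$$\|\bar x-x_0\|\le D,\qquad\sum_{n\ge1}\|x_{n+1}-x_n\|^2\le D^2.\tag{2.6}$$

**Step 2.** For each $i$, we have $\|d_n^i\|\le K$ and $d_n^i\to0$.

Fix $i$ and omit it from the superscripts. Since $\theta_nd_{n-1}=t_n-x_n$,
$$\begin{aligned}\|d_n\|^2&=\theta_n^2\|d_{n-1}\|^2+2\langle t_n-x_n,x_{n+1}-p_n\rangle+\|x_{n+1}-p_n\|^2\\&=\theta_n^2\|d_{n-1}\|^2+2\langle t_n-p_n,x_{n+1}-p_n\rangle+\|x_{n+1}-x_n\|^2-\|x_n-p_n\|^2.\end{aligned}$$
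Put $\gamma_n=2\|x_{n+1}-x_n\|^2+2\kappa_n$. As $x_{n+1}$ satisfies (2.2), it follows that
$$\|d_n\|^2+\|x_n-p_n\|^2+\|u_n-x_{n+1}\|^2\le\theta_n^2\|d_{n-1}\|^2+\gamma_n.\tag{2.7}$$
Let $a_n=n(n+1)$, so that $\theta_n=a_{n-1}/a_n$. By induction and (2.6),
$$\|d_n\|^2\le\sum_{k=1}^n(a_k/a_n)^2\gamma_k\le\sum_{k\ge1}\gamma_k\le K^2.$$
The first sum tends to zero by dominated convergence.

**Step 3.** Proof of (a).

By Step 2 and (2.7), the sequences $t_n$, $p_n$ and $u_n$ converge to $\bar x$. For $z\in C$, (2.3) and (2.4) give
$$\Lambda_n\langle A_iz,p_n-z\rangle\le\langle t_n-p_n,p_n-z\rangle+\tfrac12\|x_n-z\|^2-\tfrac12\|u_n-z\|^2+\kappa_n.$$
The right side tends to zero and $\inf\Lambda_n>0$, so $\langle A_iz,\bar x-z\rangle\le0$. Since $i$ and $z$ are arbitrary, $\bar x\in\Upsilon$. Then (2.6) forces $\bar x=x^\dagger$.

Put $W_n=\sum_{k\le n}a_k=n(n+1)(n+2)/3$. The recursion for $w_n$ gives $w_n=W_n^{-1}\sum_{k\le n}a_kx_{k+1}$. Hence $w_n\to x^\dagger$ as well.

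**Step 4.** Proof of (b).

Define $q_n=W_n^{-1}\sum_{k\le n}a_kp_k\in C$. The recursion for $d_n$ gives $a_nd_n=\sum_{k\le n}a_k(x_{k+1}-p_k)$. Therefore
$$\|w_n-q_n\|=\frac{3\|d_n\|}{n+2}\le r_n.\tag{2.8}$$

Let $s_k$ be the function of Lemma 2.3 for $A_i$ at iteration $k$. For $z\in C$, Step 2 shows that
$$\langle t_k-p_k,p_k-z\rangle\le\tfrac14\|t_k-z\|^2\le\tfrac12\|x_k-z\|^2+\tfrac12K^2.$$
We have $2\kappa_k\le K^2$ and $2\|x_k-x^\dagger\|^2\le K^2$. So (2.4) yields
$$\Lambda_ks_k(z)\le\|x_k-z\|^2+K^2\le2\big(\|z-x^\dagger\|^2+K^2\big).\tag{2.9}$$
Averaging and using (2.3), we find
$$\langle A_iz,q_n-z\rangle\le2\delta_n\big(\|z-x^\dagger\|^2+K^2\big),\qquad\delta_n:=\frac1{W_n}\sum_{k=1}^n\frac{a_k}{\Lambda_k}.\tag{2.10}$$
If $\Lambda_k\ge k+1$, then $2\delta_n\le3/(n+2)$. Now (b) follows from (2.8) and (2.10).

**Step 5.** Proof of (c).

If $K=0$, then the mappings are Lipschitz and $w_n=x^\dagger$, so all residuals vanish. Let $K>0$. The assumption on $\Lambda_k$ gives
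$$\delta_n\le\frac3{(n+1)(n+2)}\le\frac9{2(n+2)^2}=\frac{r_n^2}{2K^2}.$$
Put $g=q_n-P_C(q_n-A_iq_n)$. If $\|g\|>r_n$, take $z=q_n-r_ng/\|g\|$. Since $\|w_n-x^\dagger\|\le D$, we have $\|z-x^\dagger\|\le2r_n+D\le3K$. By (1.5) and (2.10),
$$r_n\big(\|g\|-\omega(r_n)\big)\le\langle A_iz,q_n-z\rangle\le20K^2\delta_n\le10r_n^2.$$
Hence $\|g\|\le\omega(r_n)+10r_n$, and this also holds when $\|g\|\le r_n$. By (1.6) and (2.8), $R_i(w_n)\le2\omega(r_n)+11r_n$. □

**Remark 2.5.** (i) The single choice $\Lambda_n=n(n+1)$, $\kappa_n=2^{-n}$ meets all the parameter conditions of Theorem 2.4. It uses neither $\omega$, $D$ nor $N$. The proof also applies without change to infinite families.

(ii) For $L$-Lipschitz mappings, iteration $n$ evaluates each $A_i$ at most $6(1+L\Lambda_n)$ times. With constant $\Lambda_n$, strong convergence therefore needs only a bounded number of evaluations per iteration. With the smallest admissible $\Lambda_n$, the first $n$ rounds need $O(n^2)$ evaluations of each mapping in (b), and $O(n^3)$ in (c).

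(iii) As in (1.3), the projection onto $C_{n+1}$ is assumed exact. Algorithm 2.2 adds $N$ linear constraints per iteration, whereas (1.3) adds one.

For Lipschitz mappings, the evaluation count in (c) can be lowered if the maximum residual is replaced by the root mean square. The next algorithm places inexact steps of Spingarn's method [21], in the manner of the sliding methods [12, 13], inside a shrinking projection.

**Algorithm 2.6.** *Put $C_1=C$, $x_1=P_Cx_0$ and $n=1$.*

**Step 1** *Set $m=m_n=2^{n+1}$, $v_1=u_1^i=x_n$ and $e_0^i=0$.*

**Step 2** *For $k=1,\dots,m$, compute*
$$(p_k^i,u_{k+1}^i)=E(A_i;u_k^i,v_k+e_{k-1}^i,m,0),\quad v_{k+1}=\frac1N\sum_{i=1}^Np_k^i,\quad e_k^i=e_{k-1}^i+v_{k+1}-p_k^i.$$

**Step 3** *Compute $w_n=\frac1m\sum_{k=1}^mv_{k+1}$ and $x_{n+1}=P_{C_{n+1}}x_0$, where $C_{n+1}$ consists of the $z\in C_n$ such that*
$$\|v_{l+1}-z\|^2+\frac1N\sum_{i=1}^N\big(\|e_l^i\|^2+\|u_{l+1}^i-z\|^2\big)\le2\|x_n-z\|^2,\quad l=1,\dots,m.\tag{2.11}$$
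*Increase $n$ by one and return to Step 1.*

**Theorem 2.7.** *Let the $A_i$ be monotone and $L$-Lipschitz, with $\Upsilon\ne\emptyset$. Then the sequences $\{x_n\}$ and $\{w_n\}$ of Algorithm 2.6 converge strongly to $x^\dagger$, and*
$$\Big(\frac1N\sum_{i=1}^NR_i(w_n)^2\Big)^{1/2}\le\frac{14(1+L)D}{m_n}.$$
*Computing $w_n$ takes fewer than $2m_n$ rounds and at most $8(1+L)m_n^2$ evaluations of each $A_i$.*

*Proof.* Give $H^N$ the inner product $\frac1N\sum_i\langle a^i,b^i\rangle$, with norm $|\cdot|$. Write tuples in bold, and identify points of $H$ with constant tuples.

**Step 1.** The algorithm is well defined.

Each $\mathbf e_k$ is orthogonal to the constant tuples. With $\mathbf t_k=v_k+\mathbf e_{k-1}$, we have
$$\mathbf p_k=v_{k+1}-(\mathbf e_k-\mathbf e_{k-1}),\qquad\mathbf p_k-\mathbf t_k=v_{k+1}-v_k-\mathbf e_k.$$
Thus, for $\mathbf z\in C^N$,
$$\langle\mathbf p_k-\mathbf t_k,\mathbf p_k-\mathbf z\rangle=\langle v_{k+1}-v_k,v_{k+1}-\mathbf z\rangle+\langle\mathbf e_k-\mathbf e_{k-1},\mathbf e_k\rangle+\langle\mathbf e_k,\mathbf z\rangle.$$
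Let $S_k(\mathbf z)=\frac1N\sum_is_k^i(z^i)$, with $s_k^i$ from Lemma 2.3. Average (2.4) over $i$, use $2\langle a-b,a\rangle\ge|a|^2-|b|^2$, and sum over $k\le l$. This gives
$$2m\sum_{k\le l}S_k(\mathbf z)+|v_{l+1}-\mathbf z|^2+|\mathbf e_l|^2+|\mathbf u_{l+1}-\mathbf z|^2\le2|x_n-\mathbf z|^2-2\sum_{k\le l}\langle\mathbf e_k,\mathbf z\rangle.\tag{2.12}$$
For a constant tuple $z\in\Upsilon$, this implies (2.11). The constraints (2.11) are affine in $z$. As in Theorem 2.4, $x_n$ is well defined and converges to some $\bar x$, and (2.6) holds.

**Step 2.** The residual bound holds.

Put $\Delta=\|x_{n+1}-x_n\|\le D$. Taking $z=x_{n+1}$ in (2.11) gives
$$|\mathbf e_l|\le\sqrt2\Delta\quad(1\le l\le m),\qquad\|w_n-x_{n+1}\|\le\sqrt2\Delta.\tag{2.13}$$
Let $\mathbf q=\frac1m\sum_k\mathbf p_k=w_n-\mathbf e_m/m$, and define
$$g^i=q^i-P_C(q^i-A_iq^i),\quad\tau=\frac1{2(1+L)},\quad\mathbf z=\mathbf q-\tau\mathbf g,\quad X=m\tau|\mathbf g|.$$
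By (2.3) and (1.5),
$$m\sum_{k\le m}S_k(\mathbf z)\ge m^2\tau(1-L\tau)|\mathbf g|^2\ge X^2.$$
By (2.13) and $m\ge4$, we have $|\mathbf z-w_n|\le(\sqrt2\Delta+X)/m$ and $|x_n-\mathbf z|\le3\Delta+X/4$. Also $\langle\mathbf e_k,\mathbf z\rangle=\langle\mathbf e_k,\mathbf z-w_n\rangle$. So (2.12) with $l=m$ gives
$$X^2\le(3\Delta+X/4)^2+\sqrt2\Delta(\sqrt2\Delta+X)\le11\Delta^2+3\Delta X+X^2/16.$$
Since $\frac{11}{36}+\frac12+\frac1{16}<1$, this forces $X\le6\Delta$. Thus $|\mathbf g|\le12(1+L)\Delta/m$. By (1.6), the root mean square residual at $w_n$ is at most
$$|\mathbf g|+(1+L)|w_n-\mathbf q|\le14(1+L)\Delta/m.$$

**Step 3.** The limit and the cost are as stated.

By (2.13), $w_n\to\bar x$. Each $R_i$ is continuous, so $R_i(\bar x)=0$. Hence $\bar x\in\Upsilon$, and $\bar x=x^\dagger$ by (2.6). The counts follow from Lemma 2.3, $\sum_{j\le n}m_j<2m_n$ and $\sum_{j\le n}m_j^2\le\frac43m_n^2$. □

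We now turn to optimality. Let $H$ be infinite-dimensional, $C=H$, $x_0=0$ and $N=2$, so that $R_i(x)=\|A_ix\|$.

In an *$n$-round method*, processor $i$ evaluates $A_i$ at finitely many points in each round, for every pair of mappings in the class considered. No bound on the number of points is imposed. Each point, and the decision to end the round, may depend measurably on a random seed, on all values from earlier rounds, and on that processor's earlier values in the current round. After round $n$, a point $\hat x$ is computed measurably from the seed and all the values. Algorithm 2.2 with $\hat x=w_n$ is such a method.

The proof below splits a chain between two processors, as in [2, 24]. For smooth convex minimization with a shared minimizer, a lower bound for zero-respecting methods is proved in [18]. The chain in part (b) is modeled on [6].

**Theorem 2.8.** *In this setting, let $D>0$ and $\beta\in(0,1)$, and fix an $n$-round method.*

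*(a) Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(0)=0$. There are monotone $A_1,A_2$, with modulus of continuity $\omega$ and a common zero of norm at most $D$, such that with probability at least $1-\beta$,*
$$\max_i\|A_i\hat x\|\ge\frac12\,\omega\Big(\frac D{2(n+1)}\Big).$$

*(b) Let $L>0$. There are $L$-Lipschitz, not necessarily monotone, $A_1,A_2$, with a common Minty solution of norm at most $D$, such that with probability at least $1-\beta$,*
$$\max_i\|A_i\hat x\|\ge\frac{LD}{10\sqrt{n+1}}.$$

*Proof.* Put $m=n+1$, $h=D/\sqrt m$ and $\eta=h/(8m)$. For $0\le k\le m$ and orthonormal $c_1,\dots,c_k$, define
$$\xi_0(x)=h,\quad\xi_j(x)=\langle x,c_j\rangle,\quad x_k^*=h\sum_{j\le k}c_j,\quad J_i^k=\{1\le j\le k:j\equiv i\ (\mathrm{mod}\ 2)\}.$$
Note that $\|x_k^*\|\le D$. We construct pairs $(A_1^k,A_2^k)$ in the required class, with common solution $x_k^*$ and the following properties.

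(P1) If $i\not\equiv k+1$, then $A_i^{k+1}=A_i^k$. If $i\equiv k+1$ and $k\ge1$, then $A_i^{k+1}x=A_i^kx$ whenever $|\xi_k(x)|\le\eta$ and $|\xi_{k+1}(x)|\le\eta$.

(P2) If $|\xi_m(x)|\le\eta$, then $\max_i\|A_i^mx\|$ is at least the asserted bound.

**Step 1.** Construction for (a).

Let $r=D/(4m)$, and let $Q$ be the projection onto the closed ball of radius $r$ about $0$. Set
$$S_i^k=\{x:\xi_{j-1}(x)-\xi_j(x)\le2\eta,\ \forall j\in J_i^k\},\qquad A_i^k=\frac{\omega(2r)}{2r}\,Q\circ(I-P_{S_i^k}).$$
For a nonempty closed convex $S$, the mapping $Q\circ(I-P_S)$ is the gradient of the Moreau envelope of $r\operatorname{dist}(\cdot,S)$. It is therefore monotone and nonexpansive [3, Chapter 12]. By concavity and monotonicity of $\omega$,
$$\|A_i^kx-A_i^ky\|\le\frac{\omega(2r)}{2r}\min\{\|x-y\|,2r\}\le\omega(\|x-y\|).$$
Also $A_i^kx_k^*=0$.

Put $\nu_1=-c_1$, $\nu_j=c_{j-1}-c_j$ for $j\ge2$, and $\sigma_j(x)=\max\{\xi_{j-1}(x)-\xi_j(x)-2\eta,0\}$. The normals $\nu_j$ with $j\in J_i^k$ are mutually orthogonal, so
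$$x-P_{S_i^k}x=\sum_{j\in J_i^k}\sigma_j(x)\,\nu_j/\|\nu_j\|^2.$$
This gives (P1). If $|\xi_m(x)|\le\eta$, then $\sum_{j=1}^m\sigma_j(x)\ge h-(2m+1)\eta\ge h/2$. Hence
$$\sum_{i=1}^2\operatorname{dist}(x,S_i^m)^2\ge\frac12\sum_{j=1}^m\sigma_j(x)^2\ge\frac{h^2}{8m}=2r^2.$$
One of the two distances is at least $r$, and for that index $\|A_i^mx\|=\omega(2r)/2$. This is (P2).

**Step 2.** Construction for (b).

Let $\varphi(a)=P_{[0,1]}(4a/h-1)$ and $\psi(b)=P_{[-h,h]}(b-h)$. Set
$$A_i^kx=\frac L5\sum_{j\in J_i^k}\varphi(\xi_{j-1}(x))\,\psi(\xi_j(x))\,c_j.$$
We have $|\varphi(a)\psi(b)-\varphi(a')\psi(b')|\le4|a-a'|+|b-b'|$, and the terms of the sum use disjoint pairs of coordinates. So $A_i^k$ is $L$-Lipschitz. Since $\varphi\ge0$ and $\psi(b)(b-h)\ge0$, we have $\langle A_i^kx,x-x_k^*\rangle\ge0$ for all $x$.

Property (P1) holds because $\varphi=0$ on $[-\eta,\eta]$. If $|\xi_m(x)|\le\eta$, take the first $j\ge1$ with $\xi_j(x)<h/2$. Then $\varphi(\xi_{j-1}(x))=1$ and $|\psi(\xi_j(x))|\ge h/2$. This gives (P2).

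**Step 3.** Choice of the vectors $c_j$.

Call the run of the method on $(A_1^k,A_2^k)$ *run $k$*, and use the same seed for all runs. Fix an infinite orthonormal sequence, and suppose that $c_1,\dots,c_k$ have been chosen from it, where $0\le k\le n$. Run $k$ produces finitely many points, namely its evaluation points and its output. An orthonormal sequence converges weakly to zero, and almost sure convergence implies convergence in probability. We can therefore choose an unused member $c_{k+1}$ such that, with probability at least $1-\beta/m$, all points of run $k$ satisfy $|\xi_{k+1}|\le\eta$. These $m$ events hold together with probability at least $1-\beta$. Assume that they do.

We claim that runs $k$ and $k+1$ coincide in their first $k$ rounds, for $0\le k\le n$. This is trivial for $k=0$. Let $k\ge1$, assume the claim for $k-1$, and take $i\equiv k+1$. Since $A_i^{k-1}=A_i^k$, processor $i$ uses the same points in the first $k$ rounds of runs $k-1$ and $k$. These points therefore satisfy both $|\xi_k|\le\eta$ and $|\xi_{k+1}|\le\eta$. By (P1), passing from pair $k$ to pair $k+1$ changes no value received by either processor in these rounds. This proves the claim.

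In particular, runs $n$ and $m$ have the same output, so $|\xi_m(\hat x)|\le\eta$. By (P2), the pair $(A_1^m,A_2^m)$ has the required property. □

**Remark 2.9.** Theorem 2.8 extends to $N>2$ by adding zero mappings. Let $\omega\not\equiv0$ be a concave modulus and $D>0$. Concavity gives
$$r_n\le\frac K{\omega(K)}\,\omega(r_n),\qquad\omega(r_n)\le\frac{6K}D\,\omega\Big(\frac D{2(n+1)}\Big).$$
Thus the bounds of Theorems 2.4(c) and 2.8(a) differ by a factor independent of $n$ and $N$. For example, take $\omega(s)=Ls$ with $L\ge1$, and $\kappa_n=0$. In infinite dimension and for every $N\ge2$, the best worst-case residual after $n$ rounds then lies between
$$\frac{LD}{4(n+1)}\qquad\text{and}\qquad\frac{56LD}{n+2}.$$

## 3. Application to Image Restoration Problems

Suppose that an image $x^\circ\in C=[0,1]^d$ is observed through $N$ blurring matrices:
$$b_i=B_ix^\circ+\upsilon_i,\quad i=1,\dots,N.\tag{3.1}$$
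In [19], this is modeled by $N$ least squares problems, which need not have a common solution when noise is present. For impulsive noise with known bounds $\|\upsilon_i\|_1\le\rho_i$, we use instead
$$f_i(x)=\max\{\|B_ix-b_i\|_1-\rho_i,0\},\qquad A_ix=\begin{cases}B_i^T\operatorname{sign}(B_ix-b_i),&f_i(x)>0,\\0,&f_i(x)=0.\end{cases}$$
Each $A_i$ is a selection of $\partial f_i$. It is monotone but in general discontinuous, so [19, Theorem 2.3] does not apply. Let $G$ be a common Lipschitz constant of the $f_i$. Let $\Omega=\{x\in C:f_i(x)=0,\ \forall i\}$, which contains $x^\circ$.

**Corollary 3.1.** *Apply Algorithm 2.2 to these mappings, with $\Lambda_n=n+1$ and positive summable $\kappa_n$. Then $w_n\to P_\Omega x_0$ and, with $K$ as in Theorem 2.4,*
$$\|B_iw_n-b_i\|_1\le\rho_i+\frac{3K(G+K)}{n+2},\quad i=1,\dots,N,\ n\ge1.$$

*Proof.* If $x\in\Omega$, then $\langle A_iy,y-x\rangle\ge f_i(y)\ge0$ for all $y$, so $x\in\Upsilon$. Conversely, let $x\in\Upsilon$ and $y=x+\tau(x^\circ-x)$ with $0<\tau<1$. Then $\langle A_iy,x^\circ-y\rangle\ge0$, and so $f_i(y)\le f_i(x^\circ)=0$. Letting $\tau\to0$ gives $x\in\Omega$. Thus $\Upsilon=\Omega$, and convergence follows from Theorem 2.4(a).

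Fix $i$ and use the notation in the proof of Theorem 2.4. By convexity and (2.9),
$$f_i(p_k)\le s_k(x^\dagger)\le2K^2/\Lambda_k.$$
Hence $f_i(q_n)\le2K^2\delta_n\le3K^2/(n+2)$. By (2.8), $f_i(w_n)\le f_i(q_n)+Gr_n$, which is the stated bound. □

We report no numerical experiments.

## 4. Conclusions

Giving each processor its own inertial vector, inner extragradient loop and half-space turns scheme (1.3) into an accelerated method. It converges strongly for every family of everywhere defined monotone mappings with a common Minty solution. Under a common modulus of continuity, its largest residual has a bound independent of the number of mappings. For nonzero concave moduli, $N\ge2$ and infinite-dimensional $H$, this bound has the optimal order in the number of rounds.

We do not claim that the evaluation counts are optimal. In particular, we leave open whether, for Lipschitz monotone mappings, $O(1/\varepsilon)$ rounds and $O(1/\varepsilon^2)$ evaluations per mapping can give maximum residual $\varepsilon$ with both constants independent of $N$.
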